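\documentclass[12pt]{article}

\usepackage{latexsym,amsmath,amssymb,amsfonts}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\Large \bf A Direct Convergence Proof}

\vspace{5pt}

{\Large \bf for a Market Equilibrium Process}

\vspace{5pt}

{\Large \bf with Local Information}

\vspace{15pt}

Claude. Autonomous unpublished manuscript
\end{center}

\hrule

\vspace{10pt}

{\bf Abstract:} We give a simpler proof of Konnov's convergence theorem for the
parametric conditional gradient method applied to a market equilibrium
quasi-variational inequality. The assumptions, the step-size rule and the
conclusions are unchanged. The price of each agent is a projection onto a fixed
convex set, and so a single inequality bounds the number of failed step-size
tests. This inequality replaces the compactness argument of the original proof.
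The new proof extracts no subsequences and needs no differentiability of the
value function. For geometric step-sizes it also yields an explicit bound on the
length of each stage.

\vspace{10pt}

\hrule

\vspace{10pt}

{\em MS Classification:} 91B50, 49J40, 65K10

\section{Introduction}

A quasi-variational inequality (QVI) is a variational inequality whose feasible
set moves with the unknown point. Such problems describe equilibria of agents who
restrict each other's choices; see e.g. \cite{CP82,Har91}. Their solvability
usually follows from fixed point theorems, whereas convergence of a natural
adjustment process has to be established separately for each class of problems.

Konnov \cite{Kon20} formulated as a QVI a general market model in which the agents
know only the transactions that are feasible near the current state. The main
convergence result of that paper, \cite[Section 6, Theorem 3]{Kon20}, concerns a
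version of the conditional gradient method \cite{FW56} that uses only this local
information and has no line-search. It says that every stage of the method is
finite and that all the limit points of the end states of the stages are
equilibria. The step-size rule and the scheme of the proof come from
\cite{Kon18a,Kon18b}; see also \cite{Kon18c}. Most of that proof is a compactness
argument which excludes infinitely many failures of the step-size test within one
stage.

In this paper, we show that this argument can be dropped. Completing a square
shows that the prices are Lipschitz continuous, and then the test cannot fail once
the step-size bound is below an explicit level. The only other property of prices
that we need is read off from the definition of a maximum. No result of
\cite{Kon20} is used.

The material is arranged as follows. Section \ref{sc:2} contains one definition
and one elementary fact. In Section \ref{sc:3}, we state the model and derive the
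two properties of prices. The theorem is proved in Section \ref{sc:4}. In Section
\ref{sc:5}, we compare the proof with the earlier ones and indicate the origin of
its ideas. Section \ref{sc:6} is a summary.

\section{Basic Preliminaries}\label{sc:2}

All the norms are Euclidean. We write $\Pi(X)$ for the family of nonempty subsets
of $X$, and $\pi_{V}(a)$ for the point of a nonempty closed convex set $V$ nearest
to $a$.

\begin{definition}\label{def:2.1}
{\em A mapping $T: X \to \Pi(\mathbb{R}^{r})$ is {\em lower semicontinuous
(l.s.c.)} on $X$ if, whenever $\bar w \in X$ and an open set $U$ meets
$T(\bar w)$, the set $U$ also meets $T(w)$ for all $w \in X$ close enough to
$\bar w$.}
\end{definition}

We will use the classical inequality
\begin{equation}\label{eq:2.1}
\|\pi_{V}(a)-\pi_{V}(b)\| \leq \|a-b\|.
\end{equation}
Indeed, the points $u=\pi_{V}(a)$ and $v=\pi_{V}(b)$ satisfy the optimality
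conditions $\langle a-u,v-u\rangle \leq 0$ and $\langle b-v,u-v\rangle \leq 0$,
whose sum is $\|u-v\|^{2} \leq \langle a-b,u-v\rangle$.

\section{The market equilibrium model}\label{sc:3}

We keep the setting of \cite{Kon20}. There are $n$ commodities and a set
$I=\{1,\ldots,m\}$ of agents. A market state is a vector $x=(x^{i})_{i\in I}$,
where $x^{i}\in\mathbb{R}^{n}$ lists the net sales of agent $i$. This agent has a
total transaction set $\tilde Y_{i}\subset\mathbb{R}^{n}$ and, at each state
$x\in\tilde Y=\prod_{i\in I}\tilde Y_{i}$, a current transaction set $Y_{i}(x)$.
Put $Y(x)=\prod_{i\in I}Y_{i}(x)$. The balanced transactions form the sets
$$
\tilde D=\Big\{y\in\tilde Y \ \Big| \ \sum_{i\in I}y^{i}=\mathbf{0}\Big\},
\qquad
D(x)=\Big\{y\in Y(x) \ \Big| \ \sum_{i\in I}y^{i}=\mathbf{0}\Big\}.
$$
Agent $i$ also has a reference price vector $\bar v^{i}$, a weight $\beta_{i}>0$,
and a fixed set $V_{i}$ of admissible prices. In \cite{Kon20}, $V_{i}$ is a
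polyhedron in the standard simplex; here it may be any closed convex subset of
$\mathbb{R}^{n}$. The agent chooses prices by solving the problem
\begin{equation}\label{eq:3.1}
\max_{v\in V_{i}} f_{i}(v,x), \quad \mbox{where} \quad
f_{i}(v,x)=\langle v,x^{i}\rangle-0.5\beta_{i}\|v-\bar v^{i}\|^{2}.
\end{equation}
The assumptions are those of \cite[Section 6]{Kon20}.

\medskip

{\bf (C1)} {\em For all $i\in I$ and $x\in\tilde Y$, the sets $\tilde Y_{i}$ and
$Y_{i}(x)$ are convex and compact, and $Y_{i}(x)\subseteq\tilde Y_{i}$.}

{\bf (C2)} {\em For all $i\in I$, the set $V_{i}$ is nonempty, and the price
$p^{i}(x)$ at a state $x\in\tilde Y$ is the unique solution of (\ref{eq:3.1}).}

{\bf (C3)} {\em The set $\tilde D$ is nonempty, $x\in Y(x)$ for all
$x\in\tilde D$, and $D:\tilde Y\to\Pi(\tilde D)$ is l.s.c. on $\tilde Y$.}

\medskip

Thus $\tilde D$ is convex and compact, and for $x\in\tilde D$ the set $D(x)$ is
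compact with $x\in D(x)\subseteq\tilde D$. Put $p(x)=(p^{i}(x))_{i\in I}$. A {\em
market equilibrium} is a solution of the following QVI: Find $\bar x\in D(\bar x)$
such that
\begin{equation}\label{eq:3.2}
\langle p(\bar x),y-\bar x\rangle\geq 0 \quad \forall y\in D(\bar x).
\end{equation}
We set
$$
\eta(x)=\sum_{i\in I}f_{i}(p^{i}(x),x), \qquad
L=\max_{i\in I}\beta_{i}^{-1}, \qquad \rho=\operatorname{diam}\tilde D.
$$

\begin{proposition}\label{pro:3.1}
If {\bf (C2)} holds, then for all $x,y\in\tilde Y$ we have
\begin{align}
\|p(y)-p(x)\| &\leq L\|y-x\|, \label{eq:3.3}\\
\eta(y)-\eta(x) &\leq \langle p(y),y-x\rangle. \label{eq:3.4}
\end{align}
\end{proposition}
{\bf Proof.} Up to a term independent of $v$, the value $f_{i}(v,x)$ equals
$-0.5\beta_{i}\|v-\bar v^{i}-x^{i}/\beta_{i}\|^{2}$. Hence
$p^{i}(x)=\pi_{V_{i}}(\bar v^{i}+x^{i}/\beta_{i})$, and (\ref{eq:2.1}) gives
(\ref{eq:3.3}). Since $p^{i}(y)$ is feasible in (\ref{eq:3.1}), we also have
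$$
\eta(x)\geq\sum_{i\in I}f_{i}(p^{i}(y),x)=\eta(y)+\langle p(y),x-y\rangle,
$$
which is (\ref{eq:3.4}). \QED

By (\ref{eq:3.4}) with $y$ fixed, $\eta$ has an affine minorant, so
$\eta^{*}=\inf_{x\in\tilde D}\eta(x)$ is finite.

\section{Convergence of the dynamic process}\label{sc:4}

We state the method of \cite{Kon20} with all its freedom of choice.

\medskip
\noindent{\bf Method (PCGM).}

{\em Initialization:} Fix $w^{(0)}\in\tilde D$, $\beta\in(0,1)$, and positive
tolerances $\delta_{s}\to 0$. Put $s=1$.

{\em Step 0:} Select numbers $\tau_{l,s}\in(0,1)$, $l=0,1,\ldots$, that tend to
zero as $l\to\infty$. Put $k=l=0$ and $x^{(0)}=w^{(s-1)}$, and select
$\theta_{0}\in(0,\tau_{0,s}]$.

{\em Step 1:} Let $y^{(k)}$ be any minimizer of $\langle p(x^{(k)}),y\rangle$ over
$y\in D(x^{(k)})$, and put $d^{(k)}=y^{(k)}-x^{(k)}$. If
\begin{equation}\label{eq:4.1}
\langle p(x^{(k)}),d^{(k)}\rangle\leq-\delta_{s},
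\end{equation}
proceed to Step 2. If not, stage $s$ ends: put $w^{(s)}=x^{(k)}$, increase $s$ by
one, and return to Step 0.

{\em Step 2:} Put $x^{(k+1)}=x^{(k)}+\theta_{k}d^{(k)}$ and check the test
\begin{equation}\label{eq:4.2}
\langle p(x^{(k+1)}),d^{(k)}\rangle\leq\beta\langle p(x^{(k)}),d^{(k)}\rangle.
\end{equation}
If it holds, select $\theta_{k+1}\in[\theta_{k},\tau_{l,s}]$. If it fails, select
$\theta_{k+1}\in(0,\min\{\theta_{k},\tau_{l+1,s}\}]$ and increase $l$ by one. In
both cases increase $k$ by one and return to Step 1.

\medskip

By an {\em iteration} we mean an execution of Step 2. The index $l$ counts the
failed tests of the current stage. By induction, $0<\theta_{k}\leq\tau_{l,s}<1$
and $x^{(k)}\in\tilde D$ at each entry to Step 1. Therefore all the selections are
possible, and $\|d^{(k)}\|\leq\rho$.

\begin{theorem}[{Konnov \cite[Theorem 3]{Kon20}}]\label{thm:4.1}
Under {\bf (C1)}--{\bf (C3)}, every run of (PCGM) has the following properties.

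(i) Each stage $s$ consists of finitely many iterations.

(ii) The sequence $\{w^{(s)}\}$ has limit points, and each of them solves QVI
(\ref{eq:3.2}).
\end{theorem}
{\bf Proof.} (i) Fix $s$. By (\ref{eq:3.3}) and (\ref{eq:4.1}), an iteration that
begins with counter value $l$ satisfies
\begin{align}
\langle p(x^{(k+1)})-\beta p(x^{(k)}),d^{(k)}\rangle
&\leq L\theta_{k}\|d^{(k)}\|^{2}+(1-\beta)\langle p(x^{(k)}),d^{(k)}\rangle
\nonumber\\
&\leq L\rho^{2}\tau_{l,s}-(1-\beta)\delta_{s}. \label{eq:4.3}
\end{align}
Since $\tau_{l,s}\to 0$, there is a least index $l=l_{s}$ for which the last
expression is non-positive. Test (\ref{eq:4.2}) cannot fail when $l=l_{s}$, so it
fails at most $l_{s}$ times in the stage.

Let $x^{(j)}$ be the point produced by the last iteration with a failed test, and
let $j=0$ if there is none. Each iteration $k\geq j$ passes the test and has
$\theta_{k}\geq\theta_{j}$. Hence (\ref{eq:3.4}), (\ref{eq:4.2}) and
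(\ref{eq:4.1}) give
\begin{equation}\label{eq:4.4}
\eta(x^{(k+1)})-\eta(x^{(k)})\leq\theta_{k}\langle p(x^{(k+1)}),d^{(k)}\rangle
\leq-\beta\delta_{s}\theta_{k},
\end{equation}
and there are at most $(\eta(x^{(j)})-\eta^{*})/(\beta\delta_{s}\theta_{j})$ such
iterations.

(ii) By (i), $\{w^{(s)}\}$ is an infinite sequence in the compact set $\tilde D$,
so it has limit points and they lie in $\tilde D$. Let $\bar w\in\tilde D$ be any
point that does not solve (\ref{eq:3.2}). As $\bar w\in D(\bar w)$, there are
$\bar y\in D(\bar w)$ and $\varepsilon>0$ with
$\langle p(\bar w),\bar y-\bar w\rangle<-\varepsilon$. By (\ref{eq:3.3}), the
inequality $\langle p(w),y-w\rangle<-\varepsilon$ holds for all $w\in\tilde D$
near $\bar w$ and all $y$ in an open set $U\ni\bar y$. By Definition
\ref{def:2.1}, $D(w)$ meets $U$ for all $w\in\tilde D$ near $\bar w$. Thus
$$
\min_{y\in D(w)}\langle p(w),y-w\rangle<-\varepsilon
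$$
for all $w$ in a neighborhood of $\bar w$ in $\tilde D$. By Step 1, no stage with
$\delta_{s}\leq\varepsilon$ can end in this neighborhood. Since $\delta_{s}\to 0$,
the point $\bar w$ is not a limit point of $\{w^{(s)}\}$. \QED

The proof is now complete, and the rest of the paper only comments on it. The
general rule permits arbitrarily small steps, which is why $\theta_{j}$ appears in
the above count. Once the steps are specified, the same two inequalities give an a
priori bound. Put
$$
\Delta=\sup_{x\in\tilde D}\eta(x)-\eta^{*}, \qquad
M_{s}=\max\left\{1,\frac{L\rho^{2}}{(1-\beta)\delta_{s}}\right\}.
$$
By (\ref{eq:3.4}), $\Delta\leq\rho\max_{x\in\tilde D}\|p(x)\|<\infty$.

\begin{proposition}\label{pro:4.1}
Let {\bf (C1)}--{\bf (C3)} hold, let $\sigma\in(0,1)$, and let (PCGM) always take
$\theta_{k}=\tau_{l,s}=\sigma^{l+1}$, where $l$ is the current counter value. Then
the number of iterations of stage $s$ is at most
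$$
\log_{1/\sigma}M_{s}+\frac{\Delta M_{s}}{\beta\sigma(1-\sigma)\delta_{s}}
=O(\delta_{s}^{-2}).
$$
\end{proposition}
{\bf Proof.} The minimality of $l_{s}$ gives $\sigma^{-l_{s}}\leq M_{s}$, so the
first term bounds the number of failed tests. For each $l\leq l_{s}$, the
iterations that pass the test with counter value $l$ are consecutive and satisfy
(\ref{eq:4.4}). Hence there are at most $\Delta/(\beta\delta_{s}\sigma^{l+1})$ of
them. The sum of these numbers over $l=0,\ldots,l_{s}$ does not exceed the second
term. \QED

The constants $L$, $\rho$ and $\Delta$ occur only in the analysis. The agents need
not know them.

\section{Relationships with earlier proofs}\label{sc:5}

The only earlier proof of Theorem \ref{thm:4.1} known to us is the one in
\cite{Kon20}. It relies on the facts that $\eta$ is convex and differentiable and
that $p$ is its continuous gradient. Part (i) is obtained there in Proposition 8,
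along the lines of \cite[Proposition 4]{Kon18b}. One assumes that a stage is
infinite and shows, by a second argument by contradiction, that the test fails
infinitely often. One then passes to the subsequence of failures, extracts
convergent subsequences of $\{x^{(k)}\}$ and $\{y^{(k)}\}$ from it, and takes
limits in both (\ref{eq:4.1}) and the negation of (\ref{eq:4.2}) to reach
incompatible inequalities. The proof of \cite[Theorem 1]{Kon18c} treats this
step-size rule by a similar extraction.

In our proof, inequality (\ref{eq:4.3}) replaces all these extractions and limits,
and part (i) becomes a direct count. The differentiation of the value function is
replaced by Proposition \ref{pro:3.1}. In particular, the count uses only the
boundedness of $\tilde D$. It remains valid for a bounded convex set $\tilde D$ in
a Hilbert space, provided that the minima in Step 1 are attained, although norm
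convergent subsequences need not exist there.

The use of a Lipschitz constant costs no generality. Under {\bf (C2)} it is
automatic. Moreover, suppose that $p$ is merely a continuous mapping on $\tilde D$
satisfying (\ref{eq:3.4}), such as the gradient of any smooth convex function. Let
$\omega(t)$ be the supremum of $\|p(x)-p(y)\|$ over $x,y\in\tilde D$ with
$\|x-y\|\leq t$. By uniform continuity, $\omega(t)\to0$ as $t\to0$. The proof of
Theorem \ref{thm:4.1} then applies with $\rho\,\omega(\rho\tau_{l,s})$ in place of
$L\rho^{2}\tau_{l,s}$.

The tools themselves are known, and our contribution is their use to shorten this
proof. The descent estimate (\ref{eq:4.4}) appears in \cite{Kon20}. The principle
that a Lipschitz gradient makes all small steps acceptable goes back at least to
Armijo \cite{Arm66}. It is applied in \cite[Section 4]{Kon18b} to a method whose
steps are computed from a known Lipschitz constant. Yagishita and Ito
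\cite[Section 2]{YI25} analyze a different rule without line-search by first
bounding the number of unsuccessful iterations, as we do here. Part (ii) is the
lower semicontinuity half of Berge's maximum theorem \cite{Ber63}, applied to the
gap function. It rests on the same idea as the sequential arguments in
\cite{Kon20,Kon20a}, and we have only written it directly from Definition
\ref{def:2.1}. The order of the bound in Proposition \ref{pro:4.1} agrees with
that of Lacoste-Julien \cite{LJ16} for the conditional gradient gap of a smooth
non-convex function on a fixed set.

Apart from the properties of the sets $\tilde D$ and $D(x)$ listed after
{\bf (C3)}, the proof uses three facts: continuity of $p$, inequality
(\ref{eq:3.4}), and lower semicontinuity of $D$. If (PCGM) is applied to general
data $\tilde D$, $D$ and $p$, none of them can simply be omitted. In each example
below, the other two facts hold.

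\medskip

(a) {\em Continuity of $p$.} Let $\tilde D=D(x)=[-1,1]$, $\eta(x)=|x|$ and
$p(x)=\operatorname{sign}x$. Take $w^{(0)}=1$, $\delta_{1}=1$ and
$\theta_{k}=\tau_{k,1}=3/(2^{k+1}+2)$. Then $x^{(k)}=(-1/2)^{k}$, every test
fails, and $p(x^{(k)})d^{(k)}=-1-2^{-k}$. The first stage is infinite.

(b) {\em Inequality (\ref{eq:3.4}).} Let
$\tilde D=\{x\in\mathbb{R}^{2} \mid \|x\|\leq3\}$, let $J$ be the rotation by a
right angle, let $p(x)=-Jx$, and let $D(x)$ be the segment from $x$ to
$\pi_{\tilde D}(2Jx-x)$. Take $\|w^{(0)}\|=1$, $\delta_{1}=1$ and
$\theta_{k}=\tau_{0,1}=1/2$. Then $d^{(k)}=2(Jx^{(k)}-x^{(k)})$,
$x^{(k+1)}=Jx^{(k)}$, and both inner products in (\ref{eq:4.2}) equal $-2$. Every
test holds, and the first stage is again infinite.

(c) {\em Lower semicontinuity of $D$.} Let $\tilde D=[-1,1]$, $\eta(x)=x$ and
$p(x)=1$. Let $D(x)=[0,x]$ for $x>0$ and $D(x)=[-1,x]$ for $x\leq0$. If
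$w^{(0)}=1$, then $0<w^{(s)}<\delta_{s}$ for all $s\geq1$. The limit $0$ does not
solve (\ref{eq:3.2}).

\section{Conclusions}\label{sc:6}

We proved the convergence theorem for (PCGM) under its original assumptions and
for every admissible choice of step-sizes. Finiteness of a stage follows from two
inequalities: (\ref{eq:4.3}) bounds the number of failed tests, and (\ref{eq:4.4})
bounds the number of iterations after the last of them. The statement on limit
points follows from the continuity of prices and the definition of lower
semicontinuity. For geometric step-sizes, the same argument shows that a stage
with tolerance $\delta$ takes $O(\delta^{-2})$ iterations.

\end{document}
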